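\documentclass[a4paper,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\cM{\mathcal M}
\def\cP{\mathcal P}
\def\cC{\mathcal C}
\def\cO{\mathcal O}
\def\hQ{\widehat Q}
\def\hq{\widehat q}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The cost of universality for memoryless sources\\ with complementary delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper studies universal lossless coding for the complementary delivery system, where
one codeword must let each of two decoders recover the sequence held by the other. The
sources are memoryless, with alphabet sizes $a,b\ge2$. For every block length $n$ and
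every $M$, we construct a single code with $O(n^{(d^*-1)/2})M$ codewords, where
$d^*=ab-\min\{a,b\}$. For every source, each of its decoders errs no more often than in
any code with $M$ codewords designed for that source. The order of this overhead is
optimal. For positive nonlattice sources, at rates strictly between a decoder's
conditional entropy and the logarithm of its alphabet size, we find its least error
probability up to a factor $1+o(1)$. We also characterize, up to null sets of sources,
the constants that universal codes can attain there. Finally, for an open class of sources
whose minimum achievable rate exceeds the coding rate, we find the order of the best
probability that both decoders succeed. For binary alphabets, universality costs only a
constant factor on the part of this class where both decoders' constraints are active.
\end{abstract}

%%%%%%%%
\section{Introduction}

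Multiterminal source coding began with Slepian and Wolf \cite{SW}, and universal codes for
source networks go back to Csisz\'ar and K\"orner \cite{CK80}. In the complementary
delivery system, an encoder sees two correlated sequences $X^n$ and $Y^n$ and broadcasts
one codeword. Decoder 1 knows $Y^n$ and wants $X^n$, while decoder 2 knows $X^n$ and wants
$Y^n$. The minimum rate follows from the work of Wyner, Wolf and Willems \cite{WWW}.
Kimura, Uyematsu and Kuzuoka \cite{KUK} used edge coloring to build universal codes with
the optimal error exponent. Later papers treated more decoders \cite{KUKW}, constructions
from Slepian--Wolf codes \cite{KKU08}, lossy coding of ergodic sources \cite{KKU10}, and
function computation \cite{RD}. The direct and converse bounds in \cite{KUK,KUKW} differ
by large powers of $n$, both in the number of codewords and in the error probability.

Finer results exist for one decoder. Csisz\'ar and Longo \cite{CL} found the polynomial
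factor in the error probability for a known source. Kosut and Sankar \cite{KS} showed that
universality costs $\frac{a-2}{2}\log n$ in code length for an $a$-letter source at a
fixed error probability. Theocharous, Gavalakis and Kontoyiannis \cite{TGK} gave a
corresponding achievability bound for exponentially small probabilities. With side
information and a known source, Gavalakis and Kontoyiannis \cite{GK} obtained third-order
rates, and Girish, Motter and Telatar \cite{GMT} studied the tail exponents of the
conditional rank.

This paper closes the polynomial gaps in the error bounds of \cite{KUK}. Let $a$ and $b$
be the alphabet sizes, and put $d_1=b(a-1)$, $d_2=a(b-1)$ and $d^*=\max\{d_1,d_2\}$.
\begin{itemize}
\item Compare a universal code with the best code of size $M$ for a known source. The
theorems of \cite{KUK} give a factor $2(n+1)^{2ab}$ in size together with a factor
$4(n+1)^{2ab}$ in error probability. We reduce these to $O(n^{(d^*-1)/2})$ and $1$, for
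all $n$, all $M$ and all memoryless sources (Theorem \ref{th:all}). This order is optimal
(Corollary \ref{cor:opt}). For binary sources, the two factors of order $n^8$ become
$O(\sqrt n)$ and $1$.
\item For positive nonlattice sources and $H(X|Y)<R<\log a$, we find the exact asymptotics
of the least error probability of decoder 1, and likewise for decoder 2 (Theorem
\ref{th:known}). A Kraft-type inequality determines, up to null sets of sources, which
constants universal codes can attain (Theorems \ref{th:direct} and \ref{th:converse}).
\item Below the minimum achievable rate, the two decoders interact. For the regular
sources of Definition \ref{def:regular}, we find the order of the best probability that
both succeed, and the universal loss for almost every such source (Theorems
\ref{th:lowdirect} and \ref{th:lowconverse}).
\end{itemize}

Several tools come from earlier work. The use of K\"onig's theorem is due to \cite{KUK}.
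The reflection in Lemma \ref{lem:size} is a discrete form of an argument used for cap
coverings of convex bodies \cite{BL}. The exact asymptotics use exponential tilting as in
\cite{BR}. Converses for almost every source follow the approach of Rissanen \cite{Ris},
and the constant $2\pi(1+\rho)^{1/\rho}$ below also occurs in the minimax R\'enyi
redundancy \cite{YAV}.

Section \ref{sec:pre} fixes notation, and Section \ref{sec:prev} states the problem and
the earlier bounds. Section \ref{sec:con} builds the code, and Section \ref{sec:th}
contains the coding theorems. Section \ref{sec:var} gives a consequence for
variable-length codes, and Section \ref{sec:end} concludes.

%%%%%%%%
\section{Preliminaries}\label{sec:pre}

\subsection{Basic definitions}

Let $|\cX|=a\ge2$, $|\cY|=b\ge2$ and $k=ab-1$. A \emph{source} is an i.i.d.\ sequence of
pairs, identified with its distribution $P$ on $\cX\times\cY$. The set of strictly
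positive distributions is $\cM^+$. ``Almost every source'' refers to Lebesgue measure.
Logarithms are natural unless a base is shown, and $|\cdot|$ is the Euclidean norm on
vectors. We write $\sim$ when a ratio tends to $1$, and $\asymp$ when it eventually stays
between positive constants.

For a distribution $Q$, let $q=Q_Y$, $W_1=Q_{X|Y}$ and $W_2=Q_{Y|X}$. For $j=1,2$ put
\[
 h_j(Q)=-\sum Q\log W_j,\qquad D_j(Q'\|Q)=\sum Q'\log\frac{W_j'}{W_j}.
\]
Thus $h_1=H(X|Y)$, $h_2=H(Y|X)$ and $0\le D_j\le D$, where $D$ is the Kullback--Leibler
divergence. If $Q\in\cM^+$ and $P$ is proportional to $QW_1^{\rho_1}W_2^{\rho_2}$ for real
$\rho_1,\rho_2$, then expanding $\log P$ gives, for every $Q'$,
\begin{equation}\label{eq:tilt}
 D(Q'\|P)=D(Q\|P)+D(Q'\|Q)+\sum_j\rho_j\bigl[D_j(Q'\|Q)+h_j(Q')-h_j(Q)\bigr].
\end{equation}

A \emph{1-slice} is the set of distributions with a given $Y$-marginal, and a
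\emph{2-slice} is the set with a given $X$-marginal. A $j$-slice through a point of
$\cM^+$ has dimension $d_j$. Fix $x_0\in\cX$. As coordinates of $Q$ we use $b-1$ entries
of $q$ and the vector $\xi=(Q(x,y))_{x\ne x_0,\,y\in\cY}$. Then
\[
 \frac{\partial h_1}{\partial\xi_{xy}}=\log\frac{W_1(x_0|y)}{W_1(x|y)}.
\]
For a $C^1$ function $g$ with $\nabla g\ne0$ on $\{g=0\}$, the symbol $\delta(g(z))\,dz$
means surface measure on $\{g=0\}$ divided by $|\nabla g|$.

\subsection{Types of sequences}

Let $\cP_n$ be the set of joint types of length $n$. These are the points of the simplex
whose coordinates lie in $n^{-1}\mathbb Z$. The class of a type $\hQ$ is $T_{\hQ}$. For
$\y$ of type $\hQ_Y$, let $N_1(\hQ)$ be the number of $\x$ with $(\x,\y)\in T_{\hQ}$.
Define $N_2$ symmetrically, and put $\omega_n(\hQ)=\hQ^n(T_{\hQ})\le1$. The first lemma
collects standard bounds \cite{CK} and Stirling's formula.

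\begin{lemma}\label{lem:types}
We have $|\cP_n|\le(n+1)^{ab}$,
\[
 (n+1)^{-ab}e^{nh_j(\hQ)}\le N_j(\hQ)\le e^{nh_j(\hQ)},\qquad
 P^n(T_{\hQ})=\omega_n(\hQ)e^{-nD(\hQ\|P)}.
\]
Uniformly on compact subsets of $\cM^+$,
\[
 \omega_n(\hQ)\sim(2\pi n)^{-k/2}\prod_{x,y}\hQ(x,y)^{-1/2},\qquad
 N_1(\hQ)\sim(2\pi n)^{-d_1/2}J(\hQ)e^{nh_1(\hQ)},
\]
where $J(Q)^2=\prod_yq(y)/\prod_{x,y}Q(x,y)$. The symmetric formula holds for $N_2$.
\end{lemma}

We also need to count types close to a level set of the conditional entropies. The next
two lemmas are proved in Appendix \ref{app:count}.

\begin{lemma}\label{lem:count}
Let $j\in I\subseteq\{1,2\}$, $m=|I|$ and $h_I=(h_i)_{i\in I}$. Let $\cC\subset\cM^+$ be a
compact set on which the derivative of $h_I$ along $j$-slices has rank $m$.
\begin{enumerate}
\item[(a)] Consider the types in $\cC$ that lie in a given ball of radius $r\ge1/n$ and
have $nh_I$ in a given unit cube. There are $O((nr)^{d_j-m})$ of them in each $j$-slice
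and $O((nr)^{k-m})$ in total. The constants depend only on $\cC$.
\item[(b)] There is $\Delta=\Delta(\cC)$ with the following property. If $Q\in\cC$ and
$\tau_n=nh_I(Q)+o(\sqrt n)$, then for large $n$ at least a positive constant times
$n^{(k-m)/2}$ types satisfy $|\hQ-Q|\le n^{-1/2}$ and
$\|nh_I(\hQ)-\tau_n\|_\infty\le\Delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:equi}
Let $U\subset\mathbb R^r$ be open. Let $g_n,g:U\to\mathbb R$ be $C^1$, with $\nabla g\ne0$
and $(g_n,\nabla g_n)\to(g,\nabla g)$ uniformly on compact sets. Suppose that for
$\delta(g(z))dz$-almost every $z$, the entries of $\nabla g(z)$ generate a dense subgroup
of $\mathbb R$. Let $\ell_n\to\infty$, and let $\Lambda_n$ be a translate of
$\ell_n^{-1}\mathbb Z^r$. Then, for every continuous $\phi$ with compact support in
$U\times\mathbb R$,
\[
 \ell_n^{1-r}\sum_{z\in\Lambda_n\cap U}\phi(z,\ell_ng_n(z))
 \longrightarrow\iint\phi(z,t)\,\delta(g(z))\,dz\,dt .
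\]
\end{lemma}

%%%%%%%%
\section{Previous results}\label{sec:prev}

\begin{definition}[Fixed-length code]
A code of length $n$ and size $M$ consists of an encoder
$\cX^n\times\cY^n\to\{1,\dots,M\}$ and two decoders. Decoder 1 estimates $X^n$ from the
codeword and $Y^n$, and decoder 2 estimates $Y^n$ from the codeword and $X^n$. The error
probability of decoder $j$ is $e_n^{(j)}$, and $p_n$ is the probability that both are
correct. A code is \emph{universal} if it does not depend on $P$.
\end{definition}

\begin{definition}[Optimum for a known source]
Let $\eps_n^{(j)}(M)$ be the least value of $e_n^{(j)}$ under $P$ among all codes of
length $n$ and size $M$.
\end{definition}

\begin{theorem}[\cite{WWW}]
The infimum of the rates $\frac1n\log M$ at which both error probabilities can tend to
zero is $\max\{h_1(P),h_2(P)\}$.
\end{theorem}

\begin{theorem}[{\cite[Theorems 2 and 3]{KUK}}]\label{th:old}
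Let $E_n(R)$ be the minimum of $D(\hQ\|P)$ over the types with $\max_jh_j(\hQ)>R$. For all
$n$ and $R>0$, some universal code of size at most $(n+1)^{ab}e^{nR}$ satisfies
\[
 e_n^{(1)}+e_n^{(2)}\le2(n+1)^{ab}e^{-nE_n(R)}.
\]
With $R'=R+\frac1n\log(2(n+1)^{ab})$, every code of size $e^{nR}$ satisfies
\[
 e_n^{(1)}+e_n^{(2)}\ge\tfrac12(n+1)^{-ab}e^{-nE_n(R')}.
\]
\end{theorem}

Applying the first bound at $R'$ gives the factors quoted in the introduction.

%%%%%%%%
\section{Code construction}\label{sec:con}

View $\cX^n\times\cY^n$ as a table with rows $\x$ and columns $\y$. The code of \cite{KUK}
has one table per joint type and transmits the type. We use one table, transmit no type,
and give each decoder its own set of cells.

Fix $M$ and $\y$. The \emph{frequency matrix} $F$ of $\x$ is $n$ times the joint type of
$(\x,\y)$. Let $N(F)$ be the number of $\x$ with matrix $F$. A function
$\alpha:\cX\times\cY\to\mathbb R$ gives these sequences the score
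$\alpha(F)=\sum\alpha(x,y)F(x,y)$. Call $\alpha$ \emph{separating} if distinct frequency
matrices for $\y$ get distinct scores. Call $F$ \emph{shallow} if, for some separating
$\alpha$, fewer than $M$ sequences score strictly above $\alpha(F)$.

\medskip\noindent[Encoding]
\begin{enumerate}
\item For each $\y$ and each shallow $F$, put $\min\{N(F),M\}$ cells $(\x,\y)$ with matrix
$F$ into a set $L_1$. Form $L_2$ with the roles of $\x$ and $\y$ exchanged.
\item Give symbols to the cells of $L_1\cup L_2$. Cells of $L_1$ in a common column must
get different symbols, and so must cells of $L_2$ in a common row.
\item Send the symbol of the observed cell, or any symbol if it has none.
\end{enumerate}
\noindent[Decoding]
\begin{enumerate}
\item Decoder 1 looks in its column for the cell of $L_1$ with the received symbol, and
outputs its row. Decoder 2 uses its row and $L_2$ in the same way.
\item If no cell matches, the decoder picks any cell of its set in that column or row. If
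there is none, its output is arbitrary.
\end{enumerate}

The \emph{width} of $L_1$ is its largest number of cells in a column, and the width of
$L_2$ is its largest number of cells in a row. The next lemma applies to arbitrary sets.

\begin{lemma}\label{lem:merge}
For a code of size $M$, the set of cells on which decoder $j$ is correct has width at most
$M$. Conversely, if $L_1$ and $L_2$ have width at most $M$, then some code of size $M$ has
decoder $j$ correct on $L_j$ for both $j$. If $L_1$ meets every column, decoder 1 of this
code is correct only on $L_1$, and similarly for decoder 2.
\end{lemma}

\begin{proof}
Given its side information, a decoder has at most $M$ possible outputs. This proves the
first claim.

For the second, form a bipartite graph with one edge for each cell
$(\x,\y)\in L_1\cup L_2$. Its right end is $\y$ if the cell is in $L_1$, and otherwise a
new vertex of degree one. Its left end is $\x$ if the cell is in $L_2$, and otherwise a
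new vertex of degree one. All degrees are at most $M$. By K\"onig's theorem \cite{Konig},
the edges of such a graph can be colored with $M$ colors so that edges sharing a vertex
differ. This carries out Step 2 of the encoding. The last claim holds because decoder 1
then always outputs a cell of $L_1$.
\end{proof}

Hence $\eps_n^{(1)}(M)$ is the probability of lying outside the $M$ most probable cells of
each column, and one code attains $\eps_n^{(1)}(M)$ and $\eps_n^{(2)}(M)$ together. We now
bound the widths in Step 1.

\begin{lemma}\label{lem:size}
The set $L_j$ of Step 1 has width at most $G_{n,j}M$, where
\[
 G_{n,1}=3d_1(e^2a)^b(3a\sqrt n+1)^{d_1-1},\qquad
 G_{n,2}=3d_2(e^2b)^a(3b\sqrt n+1)^{d_2-1}.
\]
\end{lemma}

\begin{proof}
Take $j=1$ and fix $\y$. For each matrix $F$ and letter $y$, choose a maximizer $x^*(y)$
of $F(\cdot,y)$. This divides the matrices into at most $a^b$ classes. Fix a class, and
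call the $d_1$ positions $(x,y)$ with $x\ne x^*(y)$ \emph{free}.

Divide the class into \emph{boxes} according to the index vector
$(\lfloor3a\sqrt{F(x,y)}\rfloor)$, taken over the free positions. Two boxes belong to the
same \emph{chain} if their index vectors differ by a multiple of $(1,\dots,1)$. Each chain
is determined by a nonnegative index vector with a zero entry. So there are at most
$d_1(3a\sqrt n+1)^{d_1-1}$ chains, and it suffices to show that each contributes at most
$3e^{2b}M$ cells.

In a chain that contributes, take the highest box containing a shallow matrix. Let $F$ be
a shallow matrix in this box with $N(F)$ largest, and let $\alpha$ witness that it is
shallow. The matrix $F$ contributes at most $M$ cells.

\emph{Lower boxes.} For each $y$, exchange $\alpha(x^*(y),y)$ with the largest of the
values $\alpha(\cdot,y)$, and call the result $\alpha'$. This only relabels letters.
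Hence $\alpha'$ is separating and gives the same multiset of scores to the sequences.
Also $\alpha'(F)\ge\alpha(F)$, so fewer than $M$ sequences have $\alpha'$-score above
$\alpha'(F)$. A matrix $F'$ in a lower box is smaller than $F$ at every free position.
Thus $\alpha'(F')\ge\alpha'(F)$, and the inequality is strict because $\alpha'$ is
separating. All lower boxes together therefore contain fewer than $M$ sequences.

\emph{The box of $F$.} Let $F+z$ be another shallow matrix in this box. At a free
position, the square roots of the two entries differ by less than $1/(3a)$. This gives
$|z|\le\sqrt F/a$ there, also when the entry of $F$ is zero. At $(x^*(y),y)$ it follows
that $|z|\le(a-1)\sqrt F/a$. So $|z|\le\sqrt F\le F$ entrywise, and $F-z$ is a frequency
matrix for $\y$. Moreover $\sum z^2/F\le b$, the sum being over the nonzero entries of
$F$.

For integers $f\ge1$ and $0\le r\le\sqrt f$ we have $f-r+1\ge f/2$, and hence
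\[
 \frac{(f+r)!\,(f-r)!}{f!^2}=\prod_{i=1}^r\Bigl(1+\frac r{f-r+i}\Bigr)\le e^{2r^2/f}.
\]
Therefore $N(F+z)N(F-z)\ge e^{-2b}N(F)^2$. Since $N(F+z)\le N(F)$, both $F+z$ and $F-z$
contain at least $e^{-2b}N(F+z)$ sequences. One of them has $\alpha$-score above
$\alpha(F)$, and any given matrix arises in this way from at most two values of $z$.
Summing over $z$ gives $\sum_zN(F+z)\le2e^{2b}M$.

The chain thus contributes at most $(2+2e^{2b})M\le3e^{2b}M$ cells.
\end{proof}

%%%%%%%%
\section{Coding theorems}\label{sec:th}

\subsection{A bound for every source and block length}

Put $G_n=\max\{G_{n,1},G_{n,2}\}=O(n^{(d^*-1)/2})$.

\begin{theorem}\label{th:all}
For all $n,M\ge1$ there is a universal code of size at most $G_nM$ such that, for every
source,
\[
 e_n^{(1)}\le\eps_n^{(1)}(M)\quad\text{and}\quad e_n^{(2)}\le\eps_n^{(2)}(M).
\]
\end{theorem}

\begin{proof}
Lemmas \ref{lem:merge} and \ref{lem:size} give the size of the code of Section
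\ref{sec:con}. Let $P$ be positive and fix $\y$. Choose a separating $\alpha$ so close to
$\log P$ that it preserves all strict inequalities between the scores under $\log P$.
Then $M$ sequences of highest $\alpha$-score (all sequences, if $M\ge a^n$) form a most
probable set of that size in the column. They use only shallow matrices, and at most
$\min\{N(F),M\}$ sequences from each. Sequences with the same matrix are equally probable,
so $L_1$ has at least the same probability in this column. Summing over $\y$ gives
$P^n(L_1)\ge1-\eps_n^{(1)}(M)$. Both sides are continuous in $P$, so this holds for all
$P$. Decoder 2 is symmetric.
\end{proof}

\subsection{Exact asymptotics of the error probability}\label{sec:exact}

We state the results for decoder 1 and write $h,d,W$ for $h_1,d_1,W_1$. The results for
decoder 2 are symmetric. By Lemma \ref{lem:merge}, any choices made separately for the two
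decoders are realized by one code. Throughout this subsection,
\[
 0<R<\log a,\qquad M_n=\mu_ne^{nR},\qquad \log\mu_n=O(\log n).
\]

Let $\Sigma=\{Q\in\cM^+:h(Q)=R\}$. On $\Sigma$ the function $W$ is not constant, so
$\nabla_\xi h\ne0$. The relation
\begin{equation}\label{eq:param}
 P\propto QW^\rho,\qquad Q\in\Sigma,\quad\rho>0,
\end{equation}
is a smooth bijection from $\Sigma\times(0,\infty)$ onto
$\cM_R=\{P\in\cM^+:h(P)<R\}$. Indeed, \eqref{eq:tilt} with $Q'=P$ gives $h(P)<R$. It also
shows that $Q$ is the unique minimizer in
\[
 E=\min\{D(Q'\|P):h(Q')\ge R\}.
\]
So $P$ determines $Q$, and then $\rho$. Conversely, given $P\in\cM_R$, put
\[
 S(y)=\sum_xP(x,y)^{1/(1+\rho)},\quad W(x|y)=\frac{P(x,y)^{1/(1+\rho)}}{S(y)},\quad
 q(y)\propto S(y)^{1+\rho}.
\]
Then $P\propto qW^{1+\rho}$, and $h(qW)$ moves continuously from $h(P)$ to $\log a$ as
$\rho$ goes from $0$ to $\infty$. Being smooth, the map \eqref{eq:param} sends null sets
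to null sets.

Call $P$ \emph{nonlattice} if the numbers $\log(P(x,y)/P(x',y))$ generate a dense subgroup
of $\mathbb R$. This holds for $P$ exactly when it holds for $Q$, and it fails exactly
when $\nabla_\xi h(Q)$ is a multiple of an integer vector. Let $\Sigma_q$ be the part of
$\Sigma$ with $Y$-marginal $q$. Since $h$ is strictly concave on a 1-slice, its gradient
takes each direction at most once on $\Sigma_q$. So $\Sigma_q$, which has dimension
$d-1\ge1$, contains only countably many lattice distributions.

With $(X,Y)$ distributed according to $Q$, and $\imath=-\log W(X|Y)$, put
\[
 v=\mathbb E\operatorname{Var}(\imath\mid Y)>0,\qquad
 u=\operatorname{Var}\mathbb E(\imath\mid Y),
\]
\[
 A_n=\frac{\mu_n^{-\rho}\,e^{-nE}}
 {\rho\,(2\pi nv)^{(1+\rho)/2}\sqrt{1+(1+\rho)u/v}},\qquad
 \Gamma_n=\left(\frac n{2\pi(1+\rho)^{1/\rho}}\right)^{(d-1)/2}.
\]

\begin{theorem}\label{th:known}
For every nonlattice $P\in\cM_R$, we have $\eps_n^{(1)}(M_n)\sim A_n$.
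\end{theorem}

The proof is in Appendix \ref{app:known}. To describe universal codes, define the measures
\[
 \lambda_q=\delta(h(q,\xi)-R)\,d\xi,\qquad \lambda=\int\lambda_q\,dq,\qquad
 \sigma_q=\sqrt v\,J\,\lambda_q .
\]

\begin{definition}[Weight]
A \emph{weight} is a Borel function $w:\Sigma\to[0,\infty)$ such that
\begin{equation}\label{eq:kraft}
 \int_{\Sigma_q}w\,d\sigma_q\le1\quad\text{for every positive }q.
\end{equation}
\end{definition}

A weight says how the codewords are shared among the conditional types when the side
information has type $q$. We first express the error probability in a form suited to this.
Put
\[
 \tau_n=\log\bigl(M_n\sqrt{2\pi n}\,(2\pi/n)^{(d-1)/2}\bigr),\qquad
 t=t(\hQ)=nh(\hQ)-\tau_n,
\]
\[
 K_n(Q,\hQ)=\sqrt{2\pi n\,(1+\rho)^{d-1}\bigl(v+(1+\rho)u\bigr)}\;\omega_n(\hQ)\,
 e^{-n[D(\hQ\|Q)+\rho D_1(\hQ\|Q)]}.
\]
For a given code, let $\theta_n(\hQ)$ be the fraction of $T_{\hQ}$ on which decoder 1 is
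correct. Lemma \ref{lem:types} and \eqref{eq:tilt} give the identity
\begin{equation}\label{eq:error}
 \frac{e_n^{(1)}}{A_n\Gamma_n^\rho}
 =\rho v^{\rho/2}\sum_{\hQ\in\cP_n}K_n(Q,\hQ)\bigl(1-\theta_n(\hQ)\bigr)e^{-\rho t}.
\end{equation}
Lemma \ref{lem:types} also gives, uniformly on compact subsets of $\cM^+$,
\begin{equation}\label{eq:cost}
 N_1(\hQ)/M_n\sim n^{1-d}J(\hQ)e^{t}.
\end{equation}

\begin{lemma}\label{lem:kernel}
Fix $\rho>0$, let $Q$ range over a compact subset of $\Sigma$, and put
$z=\sqrt n(\hQ-Q)$.
\begin{enumerate}
\item[(a)] $K_n$ is exponentially small when $|\hQ-Q|$ is bounded away from zero. For
$\hQ$ in a compact subset of $\cM^+$, we have $K_n=O(n^{(1-k)/2}e^{-|z|^2/2})$.
\item[(b)] Uniformly for bounded $z$, we have $n^{(k-1)/2}K_n=\gamma_Q(z)+o(1)$. Here
$\gamma_Q(z)$ is continuous in $(Q,z)$, and
$\int\gamma_Q(z)\,\delta(\nabla h(Q)\cdot z)\,dz=1$.
\item[(c)] Let $Q$ be a fixed nonlattice point. If $\phi$ is bounded, has finitely many
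discontinuities and decays exponentially at $\pm\infty$, then
$\sum_{\hQ}K_n(Q,\hQ)\phi(t)\to\int\phi(t)\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Pinsker's inequality and Lemma \ref{lem:types}.

For (b), write $z(x,y)=z'(y)W(x|y)+z''(x,y)$ with $\sum_xz''(x,y)=0$. Taylor's formula
gives
\[
 nD=\tfrac12\sum z'^2/q+\tfrac12\sum z''^2/Q+o(1),\qquad nD_1=\tfrac12\sum z''^2/Q+o(1).
\]
So $n^{k/2}\omega_ne^{-nD}$ tends to the Gaussian density of the multinomial central limit
theorem. Under this density, $z'$ and $z''$ are independent. Their contributions to
$\nabla h(Q)\cdot z=-\sum z\log W$ have variances $u$ and $v$. The factor $e^{-\rho nD_1}$
divides the covariance of $z''$ by $1+\rho$ and multiplies the total mass by
$(1+\rho)^{-d/2}$. The density of $\nabla h(Q)\cdot z$ at zero then becomes
\[
 (1+\rho)^{-d/2}\bigl[2\pi\bigl(u+v/(1+\rho)\bigr)\bigr]^{-1/2},
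\]
which cancels the constant in $K_n$.

For (c), apply Lemma \ref{lem:equi} on bounded subsets of $\mathbb R^k$, with
$\ell_n=\sqrt n$ and
\[
 g_n(z)=\sqrt n\bigl(h(Q+z/\sqrt n)-\tau_n/n\bigr)\to\nabla h(Q)\cdot z.
\]
With (b), this handles the terms where $z$ and $t$ are bounded, since the discontinuities
of $\phi$ are null for the limit measure. By Lemma \ref{lem:count}(a), near $Q$ there are
$O(n^{(k-1)/2})$ types with $z$ in a given unit cube and $t$ in a given unit interval. So
(a) and the decay of $\phi$ make the remaining terms uniformly small.
\end{proof}

The direct theorem shows that every weight is attained. We read $0^{-\rho}$ as $\infty$.

\begin{theorem}\label{th:direct}
For every weight $w$ there are universal codes of sizes $M_n$ such that
\begin{equation}\label{eq:limit}
 \lim_{n\to\infty}\frac{e_n^{(1)}}{A_n\Gamma_n^{\rho}}=w(Q)^{-\rho}
\end{equation}
for almost every $P\in\cM_R$. Positive continuous weights exist, and for them
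\eqref{eq:limit} can be made to hold for every nonlattice $P\in\cM_R$.
\end{theorem}

\begin{proof}
\emph{Width.} Let $f\ge0$ be continuous with compact support in $\cM^+$. Let $L(f)$ be the
union of the type classes satisfying
\begin{equation}\label{eq:list}
 e^{t(\hQ)}\le f(\hQ)\qquad\text{or}\qquad e^{nh(\hQ)}\le(n+1)^{-ab-1}M_n .
\end{equation}
We claim that
\begin{equation}\label{eq:width}
 \limsup_{n\to\infty}\frac{\text{width of }L(f)}{M_n}\le\sup_q\int fJ\,d\lambda_q .
\end{equation}
The second condition in \eqref{eq:list} adds at most $M_n/(n+1)$ cells to a column. For
the first, it suffices by compactness to consider columns whose types $\hq_n$ converge to
some $q$. If $q$ is not positive, these columns eventually get no cell from the first
condition.

Let $q$ be positive. By \eqref{eq:cost} and Lemma \ref{lem:count}(a), the types with
$t<-T$ add $O(e^{-T})M_n$ cells. For the others, use \eqref{eq:cost} and Lemma
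\ref{lem:equi} with $r=d$, $\ell_n=n$ and $g_n(\xi)=h(\hq_n,\xi)-\tau_n/n$. The lemma
applies because $\lambda_q$-almost every point is nonlattice. As test functions, take
continuous majorants decreasing to the upper semicontinuous function
$Je^t\mathbf 1\{e^{-T}\le e^t\le f\}$. Since $\int_{e^t\le f}e^t\,dt=f$, letting
$T\to\infty$ proves \eqref{eq:width}.

\emph{Continuous weights.} Choose continuous functions $\chi_i:\cM^+\to[0,1]$ of compact
support, equal to $1$ on any given compact set for large $i$. By the implicit function
theorem, the $\sigma_q$-integral of a compactly supported continuous function is bounded
and continuous in $q$. Hence
\[
 w_0=\sum_{i\ge1}\frac{2^{-i}\chi_i}{1+\sup_q\int\chi_i\,d\sigma_q}
\]
is a positive continuous weight.

Let $w$ be any such weight. Extend $w\sqrt v$ from the closed subset $\Sigma$ to a
positive continuous function $f$ on $\cM^+$, and put $f_i=(1-1/i)\chi_if$. By
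\eqref{eq:kraft} and \eqref{eq:width}, the width of $L(f_i)$ is at most $M_n$ for large
$n$. So we may use $L_1=L(f_{i(n)})$ in Lemma \ref{lem:merge}, where $i(n)\to\infty$
slowly enough. This choice does not depend on $P$. For large $n$ the set meets every
column, because it contains the constant sequences $\x$.

Fix a nonlattice $P$ and $\eta>0$. On a small neighborhood of $Q$, for large $n$,
\[
 \mathbf 1\{t\le\log f(Q)-\eta\}\le\theta_n\le\mathbf 1\{t\le\log f(Q)+\eta\}.
\]
Here we used that $t\to-\infty$ under the second condition in \eqref{eq:list}. That
condition also bounds $(1-\theta_n)e^{-\rho t}$ by a power of $n$ for all types. So Lemma
\ref{lem:kernel}(a) removes the types outside the neighborhood from \eqref{eq:error}. By
Lemma \ref{lem:kernel}(c), letting $\eta\to0$, the limit of \eqref{eq:error} is
\[
 \rho v^{\rho/2}\int_{\log f(Q)}^\infty e^{-\rho t}\,dt=w(Q)^{-\rho}.
\]

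\emph{Borel weights.} Choose continuous $\tilde w_i\ge0$ of compact support whose
distances to $w$ in $L^1(\sigma_q\,dq)$ are summable. Then
\[
 w_i=\frac{(1-1/i)\,\tilde w_i}{\max\{1,\int\tilde w_i\,d\sigma_q\}}+\frac{w_0}i
\]
are positive continuous weights converging to $w$ almost everywhere. For the codes of
$w_i$, the quantity $(e_n^{(1)}/(A_n\Gamma_n^\rho))^{-1/\rho}$ tends to $w_i(Q)$ for
almost every $P$. By Egorov's theorem, it is within $1/i$ of $w_i(Q)$ for all $n\ge n_i$,
outside a set of sources of measure at most $2^{-i}$. Take $n_i$ increasing, and use the
code of $w_i$ when $n_i\le n<n_{i+1}$. The Borel--Cantelli lemma gives \eqref{eq:limit}
almost everywhere.
\end{proof}

The converse says that no sequence of codes does better than some weight.

\begin{theorem}\label{th:converse}
For every sequence of universal codes of sizes $M_n$ there is a weight $w$ such that, for
almost every $P\in\cM_R$,
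\[
 \limsup_{n\to\infty}\frac{e_n^{(1)}}{A_n\Gamma_n^\rho}\ge w(Q)^{-\rho}.
\]
\end{theorem}

\begin{proof}
\emph{The weight.} Averaging the width bound of Lemma \ref{lem:merge} over the columns of
one type $\hq$ gives
\begin{equation}\label{eq:budget}
 \sum_{\hQ:\,\hQ_Y=\hq}\theta_n(\hQ)N_1(\hQ)\le M_n .
\end{equation}
Let $\Theta_n$ be the measure on $\cM^+$ with mass $n^{1-k}\theta_n(\hQ)e^{t(\hQ)}$ at each
positive type. Let $\chi:\cM^+\to[0,1]$ be continuous with compact support, and let
$\eta\ge0$ be continuous on the simplex of $Y$-marginals. Since $k=d+b-1$,
\eqref{eq:cost} and \eqref{eq:budget} give
\[
 \int\chi\,\eta\,J\,d\Theta_n\le(1+o(1))\,n^{1-b}\sum_{\hq}\eta(\hq)\to\int\eta\,dq .
\]
So a subsequence of $\Theta_n$ converges vaguely to a measure $\Theta$, and
$\int\eta J\,d\Theta\le\int\eta\,dq$ for all such $\eta$. Let $f$ be a finite Borel
density of the part of $\Theta$ that is absolutely continuous with respect to $\lambda$.
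Then $w=f/\sqrt v$ satisfies \eqref{eq:kraft} for almost every $q$. Set $f=w=0$ on the
remaining slices. This weight does not depend on $\rho$.

\emph{Averaging over sources.} Fix $\rho$ and an integer $T$, and put
\[
 U_n(Q)=\sum_{\hQ:\,|t|\le T}K_n(Q,\hQ)\,\theta_n(\hQ)\,e^t .
\]
Let $\psi\ge0$ be continuous with compact support in $\cM^+$. Uniformly over the types
with $|t|\le T$ in a compact neighborhood of this support,
\begin{equation}\label{eq:dual}
 \int K_n(Q,\hQ)\,\psi(Q)\,\lambda(dQ)=n^{1-k}\bigl(\psi(\hQ)+o(1)\bigr).
\end{equation}
To see this, let such types $\hQ_n$ converge to a point $Q^0$, which lies in $\Sigma$.
Substitute $z=\sqrt n(\hQ_n-Q)$. Since $\sqrt n(h(\hQ_n)-R)\to0$, the image of
$n^{(k-1)/2}\lambda$ converges vaguely to $\delta(\nabla h(Q^0)\cdot z)\,dz$. Over the
support of $\psi$, it has bounded mass on unit balls. Parts (a) and (b) of Lemma
\ref{lem:kernel} now give \eqref{eq:dual}. Types outside the neighborhood contribute an
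exponentially small amount.

By \eqref{eq:dual} and Fatou's lemma,
$\int\psi\liminf_nU_n\,d\lambda\le\int\psi\,d\Theta$ for every $\psi$. Hence
$\liminf_nU_n(Q)\le f(Q)$ for $\lambda$-almost every $Q$, simultaneously for all integers
$T$.

\emph{The bound at one source.} Take such a $Q$ that is nonlattice. For real $r$, put
$\phi_r(t)=\min\{e^{-\rho t},e^{t-(1+\rho)r}\}$. Since $0\le\theta_n\le1$,
\[
 (1-\theta_n)e^{-\rho t}\ge\phi_r(t)-e^{-(1+\rho)r}\theta_ne^t .
\]
Multiply by $K_n$ and sum over $|t|\le T$. Applying Lemma \ref{lem:kernel}(c) and then
letting $T\to\infty$, we get
\[
 \limsup_n\sum_{\hQ}K_n(1-\theta_n)e^{-\rho t}
 \ge\Bigl(1+\frac1\rho\Bigr)e^{-\rho r}-e^{-(1+\rho)r}f(Q).
\]
Choose $e^r=f(Q)$, or let $r\to-\infty$ if $f(Q)=0$. The right side becomes
$f(Q)^{-\rho}/\rho$. By \eqref{eq:error}, the claim holds for each $\rho$ and almost every
$Q$. Fubini's theorem and \eqref{eq:param} finish the proof.
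\end{proof}

Universality therefore multiplies the error probability by $(\Gamma_n/w(Q))^\rho$, and
\eqref{eq:kraft} is the only restriction on $w$. For binary sources and
$M_n=\lceil e^{nR}\rceil$, the order changes from $n^{-(1+\rho)/2}e^{-nE}$ to
$n^{-1/2}e^{-nE}$.

It also follows that the order of $G_n$ in Theorem \ref{th:all} is optimal. This is so
even if only the sum of the errors counts and a constant factor depending on the source is
tolerated.

\begin{corollary}\label{cor:opt}
Let $0<R<\log\max\{a,b\}$, $M_n=\lceil e^{nR}\rceil$ and $1\le g_n=o(n^{(d^*-1)/2})$. For
any universal codes of sizes at most $g_nM_n$,
\[
 \limsup_{n\to\infty}
 \frac{e_n^{(1)}+e_n^{(2)}}{\eps_n^{(1)}(M_n)+\eps_n^{(2)}(M_n)}=\infty
\]
on a set of sources of positive measure.
\end{corollary}

\begin{proof}
Assume $a\ge b$, so that $d^*=d_1$. Use Theorem \ref{th:converse} with size
$\lfloor g_nM_n\rfloor$ and Theorem \ref{th:known} with size $M_n$. Since
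$\Gamma_n/g_n\to\infty$, we get $\limsup e_n^{(1)}/\eps_n^{(1)}(M_n)=\infty$ for almost
every $P\in\cM_R$.

Choose a positive product distribution $Q^0$ and a number $R'$ with
$h_2(Q^0)<R'<R=h_1(Q^0)$. As $P\to Q^0$ in $\cM_R$, we have $E\le D(Q^0\|P)\to0$. By Lemma
\ref{lem:types}, the exponent of $\eps_n^{(2)}(M_n)$ is at least
$\inf\{D(Q'\|P):h_2(Q')\ge R'\}$, which stays bounded away from zero. So
$\eps_n^{(2)}(M_n)=o(\eps_n^{(1)}(M_n))$ almost everywhere on a nonempty open subset of
$\cM_R$.
\end{proof}

\subsection{Probability of correct decoding}

We turn to the probability $p_n$ that both decoders succeed. It depends on
$L_1\cap L_2$, so the two sets can no longer be designed separately. In this subsection
$R>0$ and $M_n=\lceil e^{nR}\rceil$.

For a nonempty $I\subseteq\{1,2\}$, put $m=|I|$. Let $\cO_I$ be the open set of
$Q\in\cM^+$ that are not product distributions, have no uniform marginal, and satisfy
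$h_j(Q)<R$ for $j\notin I$. Let $\Sigma_I$ be the part of $\cO_I$ where $h_j=R$ for all
$j\in I$.

The rank condition of Lemma \ref{lem:count} holds on $\cO_I$ for each $j\in I$. Indeed,
along a 1-slice, $h_1$ and $h_1-h_2$ differ by constants from $H(Q)$ and $H(Q_X)$. A
linear relation between their derivatives would make a nontrivial combination of
$\log Q(x,y)$ and $\log Q_X(x)$ a function of $y$ alone. Then $Q$ would be a product or
$Q_X$ would be uniform. The same argument applies to 2-slices. In particular, $\Sigma_I$
is a manifold of dimension $k-m$ when it is nonempty.

\begin{definition}[Regular source]\label{def:regular}
A source is \emph{regular at rate $R$, with active set $I$}, if
\[
 P\propto Q\prod_{j\in I}W_j^{-s_j},\qquad Q\in\Sigma_I,\quad s_j>0,\quad
 \bar s=\sum_{j\in I}s_j<1.
\]
\end{definition}

By \eqref{eq:tilt}, such a source has $\max_jh_j(P)>R$, and $Q$ is the unique minimizer of
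$D(\cdot\|P)$ subject to $h_1,h_2\le R$. The rank condition then determines $s$. By
invariance of domain, the regular sources with active set $I$ form an open set. The case
$m=2$ does occur: if $\cX=\cY$, take a positive symmetric $Q$ that is not a product and
has nonuniform marginals, and let $R=h_1(Q)$.

Put $E=D(Q\|P)$ and
\[
 B_n=n^{-m(1-\bar s)/2}e^{-nE},\qquad B_n'=B_n\prod_{j\in I}n^{-s_j(d_j-m)/2}.
\]
We treat known and unknown sources together. In case (i) below, take $\kappa_j=m/2$ and
$B=B_n$. In case (ii), take $\kappa_j=m-d_j/2$ and $B=B_n'$. For $j\in I$, put
$t_j=n(h_j(\hQ)-R)-\kappa_j\log n$. Let $\theta_n(\hQ)$ now be the fraction of $T_{\hQ}$
on which both decoders are correct. Lemma \ref{lem:types} and \eqref{eq:tilt} give
\begin{equation}\label{eq:joint}
 \frac{p_n}B=\sum_{\hQ}K_n'\,\theta_n\,e^{s\cdot t},\qquad
 K_n'=n^{m/2}\omega_n(\hQ)\,e^{-n[D(\hQ\|Q)-\sum_js_jD_j(\hQ\|Q)]}.
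\end{equation}
The bracket lies between $(1-\bar s)D(\hQ\|Q)$ and $D(\hQ\|Q)$. So $K_n'$ is exponentially
small away from $Q$, and $K_n'\asymp n^{(m-k)/2}$ when $|\hQ-Q|\le n^{-1/2}$. On compact
subsets of $\cM^+$, with $c=(1-\bar s)/2$,
\begin{equation}\label{eq:jointest}
 K_n'=O\bigl(n^{(m-k)/2}e^{-cn|\hQ-Q|^2}\bigr),\qquad
 N_j(\hQ)\asymp M_n\,n^{\kappa_j-d_j/2}e^{t_j}.
\end{equation}

\begin{theorem}\label{th:lowdirect}
\begin{enumerate}
\item[(i)] For every regular source there are codes of sizes $M_n$ with
$\liminf p_n/B_n>0$.
\item[(ii)] There are universal codes of sizes $M_n$ with $\liminf p_n/B_n'>0$ for every
regular source.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cC\subset\cO_I$ be a closed ball with $Q$ in its interior, and let $\Delta$ be as in
Lemma \ref{lem:count}(b). For a constant $T$, select the types in $\cC$ with
\[
 |t_j+T|\le\Delta\quad\text{for all }j\in I.
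\]
In case (i), require also $|\hQ-Q|\le n^{-1/2}$. Let $L_1=L_2$ be the union of the
selected classes.

For $j\in I$, Lemma \ref{lem:count}(a) bounds the number of selected types in a $j$-slice.
The bound is $O(n^{(d_j-m)/2})$ in case (i) and $O(n^{d_j-m})$ in case (ii). In both cases
this is $O(n^{d_j/2-\kappa_j})$. By \eqref{eq:jointest}, $L_j$ has width $O(e^{-T})M_n$,
with a constant independent of $T$. For $j\notin I$ the width is $o(M_n)$, because
$h_j<R$ on $\cC$. A large $T$ thus brings both widths below any prescribed fraction of
$M_n$ for large $n$.

By Lemma \ref{lem:count}(b), at least a constant times $n^{(k-m)/2}$ selected types lie
within $n^{-1/2}$ of $Q$. Each contributes at least a constant times $n^{(m-k)/2}$ to
\eqref{eq:joint}. With Lemma \ref{lem:merge}, this proves (i).

In case (ii) the selection depends only on $I$, $\cC$ and $T$. Cover the three manifolds
$\Sigma_I$ by the interiors of countably many such balls $\cC_i$. Choose $T_i$ and $n_i$
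so that the $i$th selection has widths at most $2^{-i}M_n$ for $n\ge n_i$. At length $n$,
use the union of the selections with $n_i\le n$.
\end{proof}

The following converse matches both orders.

\begin{theorem}\label{th:lowconverse}
\begin{enumerate}
\item[(i)] For every regular source, all codes of sizes $M_n$ satisfy $p_n=O(B_n)$.
\item[(ii)] Every sequence of universal codes of sizes $M_n$ satisfies
$\liminf p_n/B_n'<\infty$ for almost every regular source.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\bar s<1$,
\[
 e^{s\cdot t}\le e^{s\cdot t}\,\mathbf 1\{t_j\le0\text{ for all }j\in I\}
 +\sum_{j\in I}e^{t_j}.
\]
The first term contributes $O(1)$ to \eqref{eq:joint}. This follows from
\eqref{eq:jointest} and Lemma \ref{lem:count}(a), by summing over unit cubes in $t$ and in
$\sqrt n(\hQ-Q)$.

As in \eqref{eq:budget}, the sum of $\theta_nN_j/M_n$ over a $j$-slice is at most $1$. In
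particular, $\theta_ne^{t_j}$ is bounded by a power of $n$, so types away from $Q$ are
negligible. By \eqref{eq:jointest},
\[
 \frac{p_n}B=O\Bigl(1+\sum_{j\in I}V_{n,j}(Q)\Bigr),
\]
where
\[
 V_{n,j}(Q)=n^{(m-k+d_j)/2-\kappa_j}
 \sum_{\hQ}\frac{\theta_n(\hQ)N_j(\hQ)}{M_n}\,e^{-cn|\hQ-Q|^2}.
\]

The $j$-slices containing types are indexed by a lattice of dimension $k-d_j$ and spacing
$1/n$. Summing one slice at a time bounds the last sum by $O(n^{(k-d_j)/2})$. With
$\kappa_j=m/2$ this gives $V_{n,j}=O(1)$, which proves (i).

For (ii), fix $s$ and integrate over a compact part of $\Sigma_I$ with respect to surface
measure. The integral of $e^{-cn|\hQ-Q|^2}$ is $O(n^{(m-k)/2})$, uniformly in $\hQ$. There
are $O(n^{k-d_j})$ slices. Hence the integral of $V_{n,j}$ is
$O(n^{m-d_j/2-\kappa_j})=O(1)$. By Fatou's lemma, $\liminf_n\sum_jV_{n,j}(Q)<\infty$ for
almost every $Q\in\Sigma_I$. Fubini's theorem and the smoothness of $(Q,s)\mapsto P$ give
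(ii).
\end{proof}

When both decoders are active, each power in the universal loss contains $d_j-2$ in place
of $d_j-1$. For binary alphabets $d_1=d_2=2$, so $B_n'=B_n$. One sequence of universal
codes is then within a constant factor of the optimum at every regular source with $m=2$.
The constant depends on the source.

%%%%%%%%
\section{Variable-length coding}\label{sec:var}

As in \cite{KUK}, a variable-length code has binary codewords forming a prefix set, and
both decoders have zero error probability. Put
\[
 i_n=\lceil n\log_2\max\{a,b\}\rceil,\qquad
 r_n=\lceil\log_2G_n\rceil+\lceil\log_2(i_n+1)\rceil,
\]
so that $r_n=\frac{d^*+1}2\log_2n+O(1)$.

\begin{corollary}
For every $n$ there is a universal variable-length code, with length $l$, such that
\[
 \Pr\{l>i+r_n\}\le2\Pr\{l'>i\}
\]
for every source, every integer $i\ge0$ and every variable-length code with length $l'$.
\end{corollary}

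\begin{proof}
Take the codes of Theorem \ref{th:all} for $M=2^i$, $0\le i\le i_n$. The last one is
correct on all cells. Send the least $i$ for which both decoders are correct, using
$\lceil\log_2(i_n+1)\rceil$ bits. Then send its codeword, using $i+\lceil\log_2G_n\rceil$
bits. This is a prefix code, and
$\Pr\{l>i+r_n\}\le\eps_n^{(1)}(2^i)+\eps_n^{(2)}(2^i)$. A prefix set has at most $2^i$
words of length at most $i$, so each term is at most $\Pr\{l'>i\}$.
\end{proof}

%%%%%%%%
\section{Concluding remarks}\label{sec:end}

We found the order $n^{(d^*-1)/2}$ of the enlargement needed for one complementary
delivery code to match, at both decoders, the best code for every memoryless source. We
then obtained exact error asymptotics for positive nonlattice sources, and the order of
the probability of joint success for regular sources.

Some questions remain. The exact constants do not cover lattice sources or sources with
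zero entries, although Theorem \ref{th:all} applies to them. The probability of joint
success is determined only up to constant factors, and only for regular sources. We have
not addressed the complexity of encoding and decoding.

%%%%%%%%
\appendix
\section{Proofs of Lemmas \ref{lem:count} and \ref{lem:equi}}\label{app:count}

\begin{proof}[Proof of Lemma \ref{lem:count}]
By symmetry take $j=1$.

(a) Around each point of $\cC$, choose $m$ of the coordinates $\xi$ for which the
$m\times m$ derivative of $h_I$ is invertible. On a small box around the point, this
derivative varies by less than half its least singular value at the center. So $h_I$ is
uniformly bi-Lipschitz in these $m$ coordinates when the others are fixed. For each value
of the others, $O(1)$ types in the box have $nh_I$ in a given unit cube. The others take
$O((nr)^{d_j-m})$ values in a slice and $O((nr)^{k-m})$ values in total. Finitely many
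boxes cover $\cC$.

(b) Let $\Delta=2+\max_{i\in I}\max_{\cC}\|\nabla h_i\|_1$. Near $Q$ we may use $h_I$ as
$m$ of the local coordinates. The points $Q'$ with $|Q'-Q|\le n^{-1/2}/2$ and
$\|nh_I(Q')-\tau_n\|_\infty\le1$ therefore have volume at least a constant times
$n^{-m-(k-m)/2}$. Rounding their coordinates $(q,\xi)$ down to multiples of $1/n$ gives
types of the required kind for large $n$. Each type comes from a set of volume at most
$n^{-k}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:equi}]
Let $\nu_n$ be the measure with mass $\ell_n^{1-r}$ at $(z,\ell_ng_n(z))$ for each
$z\in\Lambda_n\cap U$, and let $\nu_0=\delta(g(z))\,dz\,dt$. Locally, one partial
derivative of $g_n$ is bounded away from zero. Counting along lines in that direction
shows that $\nu_n$ is bounded on compact sets. Replacing that coordinate by
$t=\ell_ng_n(z)$ also shows that
\begin{equation}\label{eq:cont}
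 \ell_n\int\phi(z,\ell_ng_n(z))\,dz\to\int\phi\,d\nu_0 .
\end{equation}
It suffices to prove that every subsequential vague limit $\nu$ of $\nu_n$ equals $\nu_0$.

For $s\in\mathbb R^r$, let $\nu^s$ be the image of $\nu$ under
$(z,t)\mapsto(z,t+s\cdot\nabla g(z))$. Uniformly for $z$ and $s$ in compact sets,
\[
 \ell_ng_n(z+s/\ell_n)=\ell_ng_n(z)+s\cdot\nabla g(z)+o(1).
\]
Translating the lattice therefore gives $\nu^s=\nu$ for $s\in\mathbb Z^r$. Splitting the
integral in \eqref{eq:cont} into lattice cells gives
\begin{equation}\label{eq:avg}
 \int_{[0,1]^r}\nu^s\,ds=\nu_0 .
\end{equation}

Let $U_0$ be the Borel set where the entries of $\nabla g$ do not generate a dense
subgroup. The shifts preserve $U_0\times\mathbb R$, so \eqref{eq:avg} gives
$\nu(U_0\times\mathbb R)=0$. Fix $s\in\mathbb R^r$. For each $i$ there is a Borel map
$s_i:U\setminus U_0\to\mathbb Z^r$ with $|(s_i(z)-s)\cdot\nabla g(z)|<1/i$. Splitting
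according to the value of $s_i$, we obtain
\[
 \int\phi\bigl(z,t+s_i(z)\cdot\nabla g(z)\bigr)\,d\nu=\int\phi\,d\nu .
\]
Dominated convergence gives $\nu^s=\nu$. Now \eqref{eq:avg} gives $\nu=\nu_0$.
\end{proof}

\section{Proof of Theorem \ref{th:known}}\label{app:known}

\begin{proof}
By \eqref{eq:param},
\[
 P^n(\x,\y)=e^{n(\rho R-E)}\,q^n(\y)\,W^n(\x|\y)^{1+\rho}.
\]
In this proof put $t=-\log W^n(\x|\y)-\log(\sqrt nM_n)$. Let $\eta_{\y}$ be $\sqrt n$
times the law of $t$ under $W^n(\cdot|\y)$. The number of $\x$ with $t$ in a set $S$ is
then $M_n\int_Se^t\,d\eta_{\y}$.

An optimal column keeps the $M_n$ sequences with the smallest $t$. Let $r_{\y}$ be the
largest value kept. Then
\begin{equation}\label{eq:thr}
 \int_{t<r_{\y}}e^t\,d\eta_{\y}\le1\le\int_{t\le r_{\y}}e^t\,d\eta_{\y},
\end{equation}
and
\begin{equation}\label{eq:opt}
 \eps_n^{(1)}(M_n)=\mu_n^{-\rho}e^{-nE}n^{-(1+\rho)/2}\sum_{\y}q^n(\y)\Phi_n(\y).
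\end{equation}
Here $\Phi_n(\y)$ lies between the integrals of $e^{-\rho t}\,d\eta_{\y}$ over $t>r_{\y}$
and over $t\ge r_{\y}$.

Suppose $\eta_{\y}$ has mass at most $C$ on every unit interval. Then \eqref{eq:thr} gives
$e^{-r_{\y}}=O(C)$, and so $\Phi_n(\y)=O(C^{1+\rho})$. When the type $\hq$ of $\y$ is near
$q$, the variable $t$ is a shifted sum of independent bounded terms with variance at least
$nv/2$. The Berry--Esseen theorem then allows a constant $C$. The other $\y$ have
exponentially small probability and allow $C=\sqrt n$, so they are negligible in
\eqref{eq:opt}.

Now take sequences $\y$ along which $\sqrt n(\hq-q)$ converges, and let $Z$ be the limit
of $\sqrt n(h(\hq W)-R)$. Put $z=\sqrt n(\xi(\hQ)-\xi(\hq W))$, where $\hQ$ is the type of
$(\x,\y)$. Then $t/\sqrt n$ is an affine function of $z$ that converges to
$Z+\nabla_\xi h(Q)\cdot z$. By Lemma \ref{lem:types}, the conditional probability of $\hQ$
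is $n^{-d/2}(\varphi(z)+o(1))$ for bounded $z$. Here $\varphi$ is a centered Gaussian
density under which $\nabla_\xi h(Q)\cdot z$ has variance $v$.

That probability is $O(n^{-d/2}e^{-c|z|^2})$ near $Q$, for some $c>0$, and exponentially
small elsewhere. On a coordinate line along which $t$ is not constant, only $O(1)$ types
have $t$ in a unit interval. Large $z$ therefore contribute uniformly little, and Lemma
\ref{lem:equi} with $\ell_n=\sqrt n$ gives the vague limit
\[
 \eta_{\y}\to\beta\,dt,\qquad \beta=(2\pi v)^{-1/2}e^{-Z^2/(2v)}.
\]
With the bound on unit intervals, \eqref{eq:thr} yields $r_{\y}\to-\log\beta$. Hence
$\Phi_n(\y)\to\beta^{1+\rho}/\rho$.

Under $q^n$, the central limit theorem makes $Z$ normal with mean zero and variance $u$.
By Skorokhod's representation and bounded convergence, the sum in \eqref{eq:opt} tends to
\[
 \frac{\mathbb E\,\beta^{1+\rho}}\rho
 =\frac1{\rho\,(2\pi v)^{(1+\rho)/2}\sqrt{1+(1+\rho)u/v}} .
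\]
This proves $\eps_n^{(1)}(M_n)\sim A_n$.
\end{proof}

%%%%%%%%
\end{document}
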